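# On the Query Complexity of Calibrated Generation with a Parser

Claude

*Autonomous unpublished manuscript*

## Abstract

A parser is an exact process verifier for a grammar, but filtering a language model's tokens through it distorts the model's distribution over valid strings. Efficient corrections usually assume access to estimates of the probability that a prefix will be completed validly. We show that for unambiguous context-free constraints, these probabilities can be computed from the grammar and black-box calls to the generator. We need one condition: the generator's chance of completing any top segment of the parser's stack varies by at most a factor $\kappa$ with the preceding text. The generator may have unbounded memory.

For strings of length $D$ and a grammar $G$ of Strahler number $s$, we sample the conditioned distribution to total variation error $\varepsilon$ in time $\mathrm{poly}(D,|G|,\log(1/\varepsilon))\cdot(2\kappa)^{O(s)}$. We also prove that $\kappa^{\Omega(s)}$ queries are necessary. Constant $\kappa$ therefore gives polynomial time for every unambiguous grammar, and the query complexity for the Dyck language is $D^{\Theta(\log\kappa)}$.

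## 1 Introduction

Language models are often required to produce strings in a formal language. Botta et al. (2025) model this with a generator oracle and a *process verifier*, which reports whether a prefix has a valid completion. They show that such a verifier can make finding one valid string exponentially cheaper. They also observe that tokenwise rejection sampling is not *calibrated*: its output does not follow the generator's distribution conditioned on validity. They ask which conditions make calibration achievable, noting that it can be unrealistic to assume a verifier that reports the right acceptance probabilities.

Later work relaxes that assumption to approximately right probabilities (Rohatgi et al., 2025; Golowich et al., 2026a). Someone must still supply these numbers, and they depend on the generator. A parser supplies none. It does, however, expose a stack of unfinished obligations. We call a generator *$\kappa$-stable* if its chance of discharging a list of obligations is determined by that list up to a factor $\kappa$. The algorithm is not told these chances, and there can be exponentially many lists. Our results are as follows.

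- **A parser suffices for stable generators** (Theorem 2). We construct a verifier that reports completion probabilities to any relative accuracy, and a calibrated sampler. Their cost is a polynomial times $(2\kappa)^{O(s)}$, where $s\le\log_2(D+1)$ measures the branching of the parse trees. This holds even when valid strings are exponentially unlikely.
- **This dependence is optimal** up to the constant in the exponent (Theorem 1). The lower bound holds for every algorithm, already on the Dyck language. When $\kappa=D$, regular constraints take polynomially many queries, while Dyck takes $D^{\Theta(\log D)}$.
- **Natural weakenings of the hypotheses fail** (Proposition 1). The complexity is $2^{\Omega(D)}$ if stability is assumed only for whole stacks, or only for single obligations, or if the grammar may be ambiguous.

## 2 Setup and notation

Fix a finite vocabulary $\Sigma$ and a length $D\ge2$. We write $uv$ for concatenation and $\varnothing$ for the empty sequence.

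**Definition 1 (Generator oracle).** On input $u\in\Sigma^{<D}$, the oracle $\mathcal O$ returns a next-token distribution $p(\cdot\mid u)$. We write $p(v\mid u)$ for the product of the next-token probabilities along $v$. This is defined even if $u$ has probability zero.

In Botta et al. (2025), a call returns only a sampled token. Our lower bounds therefore apply to their model, and Remark 2 transfers the algorithms.

**Definition 2 (Calibrated generation).** Let $A\subseteq\Sigma^D$ have $p(A)>0$. An algorithm is *$\varepsilon$-calibrated* if its output is within total variation distance $\varepsilon$ of $\pi(v)=p(v)\mathbf 1(v\in A)/p(A)$. Its *query complexity* is its expected number of oracle calls.

**Definition 3 (Grammar).** A grammar $G$ has finitely many nonterminal *symbols*, each with a *span*, which is a nonempty interval of $\{1,\dots,D\}$. The start symbol $S$ spans all positions. Each rule has the form $X\to a\beta$, where $a\in\Sigma$ and $\beta$ is a sequence of at most two symbols. The spans in $\beta$, in order, partition the span of $X$ with its first position removed.

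We write $L(\alpha)$ for the strings derived from a sequence $\alpha$, set $A=L(S)$, and let $|G|$ be the number of rules. Every symbol occurs in some derivation of a string of $A$. Unless stated otherwise, $G$ is *unambiguous*: each string of $A$ has exactly one leftmost derivation.

The length-$D$ strings of any fixed unambiguous context-free language have such a grammar with $O(D^3)$ rules. To obtain it, pass to quadratic Greibach normal form, which preserves numbers of derivations (Salomaa and Soittola, 1978), and annotate the symbols with spans. By the *Dyck grammar* we mean the annotated version of
$$S\to (_b\,E_b\ \mid\ (_b\,E_b\,S,\qquad E_b\to\ )_b\ \mid\ (_c\,E_c\,E_b,\qquad b,c\in\{0,1\}.$$
Algorithms are given $G$, so they can evaluate a perfect process verifier without any oracle calls.

**Definition 4 (Strahler number).** Define ranks by induction on span length. A rule $X\to a$ has rank 1, and a rule $X\to aY$ has the rank of $Y$. A rule $X\to aYZ$ has the larger of the ranks of $Y$ and $Z$, plus one if they are equal. The rank of a symbol is the largest rank of its rules. The *Strahler number* $s$ of $G$ is the rank of $S$.

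By induction, a symbol of rank $r$ spans at least $2^r-1$ positions, so $s\le\log_2(D+1)$. A deterministic finite automaton gives a grammar with $s=1$. Palindromes have a grammar with $s\le2$, although their parser has exponentially many stacks.

**Definition 5 (Configurations and values).** A *configuration* is a pair $c=(u,\alpha)$ such that some leftmost derivation from $S$ reaches $u\alpha\eta$, for some sequence of symbols $\eta$. We call $\alpha$ its *stack*. Thus $\alpha$ is a top segment of a full parser stack, and it is *complete* if $\eta=\varnothing$. The *value* of $c$ is
$$g(u,\alpha)=\sum_{v\in L(\alpha)}p(v\mid u),\qquad g(u,\varnothing)=1.$$
A *step* applies a rule $X\to a\beta$ to move from $(u,X\alpha')$ to $(ua,\beta\alpha')$. It has weight $p(a\mid u)$.

We have $g(\varnothing,S)=p(A)$. For a nonempty stack, unambiguity gives
$$g(c)=\sum_{\text{steps }c\to c'}p(a\mid u)\,g(c').\tag{1}$$

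**Definition 6 (Stability).** The generator is *$\kappa$-stable* for $G$ if $g(u,\alpha)\le\kappa\, g(u',\alpha)$ whenever $(u,\alpha)$ and $(u',\alpha)$ are both configurations.

Stability restricts only the probabilities of syntactic events. For example, suppose the grammar sees only the lexical class of each token, and the prefix changes the probability of any future class sequence by at most a factor $\kappa$. Then the generator is $\kappa$-stable however it chooses tokens within classes. It may copy identifiers from arbitrarily far back.

A Dyck generator that consults only the position and the innermost open bracket is 1-stable. Even this case defeats the basic samplers. Let the generator open $n=D/2$ brackets of uniformly random types and then close them, erring with probability $1/2$ on type 1 and never on type 0. Rejection sampling needs $(4/3)^n$ attempts in expectation. Tokenwise rejection sampling returns uniform types, whereas $\pi$ makes each type 1 with probability $1/3$.

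## 3 Calibration is hard when parse trees branch

All our lower bounds use the following form of the standard hidden-string argument.

**Lemma 1.** *Let $\mathcal O_\bot$ and $(\mathcal O_z)_{z\in Z}$ be oracles. Suppose each string $u$ satisfies $\mathcal O_z(u)\ne\mathcal O_\bot(u)$ for at most one $z$, and $p_z(A)\ge4p_\bot(A)>0$ for all $z$. An algorithm that is $1/4$-calibrated for every $\mathcal O_z$ has query complexity at least $|Z|/16-D/4$ on one of them.*

*Proof.* Say that $u$ *exposes* $z$ if $\mathcal O_z(u)\ne\mathcal O_\bot(u)$. A string with no exposing prefix has the same probability under both oracles. Hence $\pi_z$ gives such strings mass at most $p_\bot(A)/p_z(A)\le1/4$.

Suppose the query complexity is at most $Q$ on every $\mathcal O_z$. Halt the algorithm if it attempts more than $4Q$ calls, and otherwise query all $D$ proper prefixes of its output. By calibration and Markov's inequality, this procedure exposes $z$ with probability at least $3/4-1/4-1/4=1/4$.

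Until it exposes $z$, the procedure behaves exactly as it does on $\mathcal O_\bot$ with the same coins. A run on $\mathcal O_\bot$ exposes at most $4Q+D$ elements of $Z$. Summing over $z$ gives $|Z|/4\le4Q+D$. ∎

**Theorem 1.** *Let $t\ge3$ and $n\ge1$ be integers, let $\kappa=8^t$, and let $D\ge2^{n+1}(nt+1)$ be even. Any algorithm that is $1/4$-calibrated for all $\kappa$-stable generators on the Dyck grammar has worst-case query complexity at least*
$$\kappa^{n/3}/16-D/4 .$$
*The same bound holds for a subgrammar of Strahler number at most $n+2$. Consequently, for large even $D$ and any $2^{12}\le\kappa\le2^{\sqrt D}$, the Dyck grammar requires $D^{\Omega(\log\kappa)}$ queries.*

The construction alternates two effects. A random choice dilutes a hidden advantage, and two consecutive subtasks square it. The effects balance, so the advantage stays bounded while it becomes harder to find at each level.

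*Proof.* Let $R=2^t-1$ and $z\in\{0,1\}^{nt}$.

*The generator.* It follows a script that fixes whether each position holds an opening bracket (a push) or a closing bracket (a pop). The *pile* of $u$ is the sequence of types of its unmatched opening brackets, extended below by zeros. The generator depends only on the position and the pile. Except in tests, a pop matches the top of the pile. On strings that already contain a mismatch, all our oracles return the same fixed distribution.

- $\mathrm{Block}_{n+1}$ is a *test*. It pushes 0 and then pops. The pop is correct with probability 1 if the $nt$ bits beneath the top bit spell $z$, and with probability $1/R$ otherwise.
- For $j\le n$, $\mathrm{Block}_j$ first copies the top $(j-1)t$ bits of the pile, each push repeating the bit at depth $(j-1)t$. It then pushes $t$ fair bits. It runs $\mathrm{Block}_{j+1}$ twice, and finally pops the $jt$ bits it pushed.

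Call the bits pushed by a block itself its *frame*, read from bottom to top. The script runs $\mathrm{Block}_1$, which has length at most $2^{n+1}(nt+1)$, and pads to length $D$ with adjacent matched pairs. The oracle $\mathcal O_\bot$ is the same, except that every test succeeds with probability $1/R$. Each query exposes at most one $z$.

*The advantage.* Consider $\mathrm{Block}_j$ started with $y\in\{0,1\}^{(j-1)t}$ on top of the pile. Let $F_j(y)$ be its probability of making no mismatch, multiplied by one factor $R$ for each test it contains. Then
$$F_j(y)=2^{-t}\sum_{x\in\{0,1\}^t}F_{j+1}(yx)^2 .$$
We claim that $F_j(y)=R$ if $y$ is a prefix of $z$, and $F_j(y)=1$ otherwise. This holds for $j=n+1$. It follows for smaller $j$ by induction, since $(R^2+R)/(R+1)=R$. In particular $p_z(A)=R\,p_\bot(A)\ge4p_\bot(A)$.

*Stability.* Fix a nonempty stack $\alpha$ whose span starts at position $h+1$. We may assume $h>0$, as otherwise there is only one prefix. Whether the script's pattern of pushes and pops is compatible with $L(\alpha)$ depends only on $\alpha$. If it is not, then $g(u,\alpha)=0$ for every $u$.

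If it is compatible, then $g(u,\alpha)$ is the probability of no mismatch in the span. Every bracket pushed in the span is popped there. The types of all older brackets popped there are recorded in $\alpha$.

Let $B_1\supset\dots\supset B_d$ be the blocks of the script that are in progress after position $h$. If there are none, only padding remains and $g(u,\alpha)=1$. Otherwise, cut the top of the pile of $u$ into frames $y_d,\dots,y_1$ of the lengths the script prescribes at time $h$. This makes sense even if $u$ did not follow the script.

Multiply $g(u,\alpha)$ by $R$ for each test whose pop lies in the span. Since blocks use fresh randomness, the result is a product $f_1\cdots f_d$ of the following factors.

- For $j<d$, we have $f_j=F_{j+1}(y_j)\in\{1,R\}$ if the second sub-block of $B_j$ starts in the span, and $f_j=1$ otherwise.
- The factor $f_d$ accounts for the tests remaining in $B_d$. It is an average of products of at most two values of $F$, so it lies in $[1,R^2]$.

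Take $j<d$. If $B_j$ ends in the span, then $\alpha$ determines $y_j$ and hence $f_j$. If $B_{j+1}$ does not end in the span, then $f_j=1$. Because the blocks are nested, at most one $j<d$ falls under neither case. Changing $u$ therefore changes the product by a factor of at most $R\cdot R^2\le\kappa$. Lemma 1, with $|Z|=2^{nt}=\kappa^{n/3}$, gives the bound.

*The subgrammar.* Keep only the rules used by valid strings that follow the script's pattern. This changes neither $p(A)$ nor the values of the remaining configurations. The symbol that covers $\mathrm{Block}_j$ without its first bracket has rank $n+2-j$. Indeed, a test gives rank 1, two consecutive sub-blocks raise the rank by one, and further enclosing brackets leave it unchanged. The padding has rank at most 2, so $s\le n+2$.

For the last claim, take $t=\lfloor\log_8\kappa\rfloor\ge4$ and $n=\lfloor\log_8D\rfloor$. For large $D$ the length condition holds, and $2^{nt}\ge(D^{1/3}/2)^t\ge8D$. The bound is then at least $2^{nt}/32=D^{\Omega(\log\kappa)}$. ∎

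Next we show that weakening the hypotheses makes the problem exponentially hard.

**Proposition 1.** *In each of the following settings, $1/4$-calibrated generation needs $2^{\Omega(D)}$ queries for infinitely many $D$.*

1. *The grammar is Dyck, and Definition 6 holds with $\kappa=1$ for complete stacks only.*
2. *The grammar is Dyck, and Definition 6 holds with $\kappa=2$ for one-symbol stacks only.*
3. *The generator is 1-stable, and the grammar has $O(D)$ rules but is ambiguous.*

*Proof.* In each case the generator draws a uniform $y\in\{0,1\}^n$ and then faces $n+2$ trials. Each trial succeeds with probability 1 if $y=z$, and with probability $1/2$ otherwise. The oracle $\mathcal O_\bot$ always acts as if $y\ne z$. Then $p_z(A)\ge2^{-n}=4p_\bot(A)$ and $D=O(n)$, so Lemma 1 applies.

(1) Push $y$, run $n+2$ tests that read $y$ from the pile, and pop $y$. The generator depends only on the position and the pile, and a complete stack determines both.

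(2) Push $n+2$ zeros, then emit $n$ adjacent matched pairs whose types spell $y$. The trials are the final $n+2$ pops. A symbol that starts no later than the first pair has a value independent of $u$. Any later symbol either is incompatible with the script, and has value 0, or covers at most one trial, and has value in $[1/2,1]$.

(3) Use the rules $X_j\to\#X_{j+1}P\mid\#X_{j+1}P'$ for $j\le n+2$, with $P\to0\mid1$ and $P'\to0\mid2$. Let $X_{n+3}$ derive $\{0,1\}^n$ by right-linear rules. The generator emits $\#^{n+2}y$ and then $n+2$ independent tokens. These are uniform on $\{1,2\}$ if $y=z$, and uniform on $\{0,\#\}$ otherwise. Each $P$ or $P'$ is satisfied with probability $1/2$ in both cases. A stack headed by some $X_j$ has only one possible prefix. Any other stack has value $2^{-q}$, where $q$ counts its symbols $P$ and $P'$. ∎

## 4 A parser suffices to calibrate a stable generator

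We now match Theorem 1. Write $V(u)=\sum_{v:\,uv\in A}p(v\mid u)$ for the probability that $u$ is completed validly. *Cost* counts both oracle calls and arithmetic operations.

**Theorem 2.** *Let $G$ be an unambiguous grammar of Strahler number $s$, and let the generator be $\kappa$-stable for $G$. Given $G$, $\kappa$ and the oracle:*

1. *For any prefix $u$, one can estimate $V(u)$ to relative error $\varepsilon$, with probability at least $1-\delta$, at cost $\mathrm{poly}(D,|G|,1/\varepsilon,\log(1/\delta))\cdot(2\kappa)^{O(s)}$.*
2. *If $p(A)>0$, there is an $\varepsilon$-calibrated sampler of cost $\mathrm{poly}(D,|G|,\log(1/\varepsilon))\cdot(2\kappa)^{O(s)}$.*

*The polynomials and implied constants are universal. In particular, $(2\kappa)^{O(s)}\le D^{O(\log2\kappa)}$ for every grammar.*

Most of the work is in the following proposition, which we prove in Section 5.

**Proposition 2.** *Under the hypotheses of Theorem 2, the value of any configuration can be estimated with the accuracy, confidence and cost stated in part 1.*

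*Proof of Theorem 2.* (1) Modify the generator so that it emits the $i$-th token of $u$ at each position $i\le|u|$, whatever came before. Its value function $g'$ satisfies $g'(\varnothing,S)=V(u)$. It suffices to check that the modified generator is $\kappa$-stable.

Let $(u',\alpha)$ be a configuration. If $|u'|\ge|u|$, its value is unchanged. Otherwise, let $v$ be the part of $u$ lying in the span of $\alpha$. Then $g'(u',\alpha)$ is the sum of $g(u'v,\alpha')$ over the leftmost derivations from $\alpha$ to forms $v\alpha'$. This set of derivations does not depend on $u'$, and each term varies with $u'$ by at most a factor $\kappa$.

(2) We use the rejection step of Jerrum, Valiant and Vazirani (1986). Suppose first that we have fixed estimates $\hat g$ within a factor $e^{\pm1/D}$ of $g$, with $\hat g=1$ on empty stacks. For $c=(u,\alpha)$ put
$$U(c)=e^{2(D-|u|)/D}\,\hat g(c).$$
By (1), $\sum_{c\to c'}p(a\mid u)U(c')\le U(c)$. Start at $c_0=(\varnothing,S)$. Take each step $c\to c'$ with probability $p(a\mid u)U(c')/U(c)$, and abandon the attempt with the remaining probability.

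The ratios telescope, so an attempt outputs $v\in A$ with probability $p(v)/U(c_0)$. A successful attempt therefore has law exactly $\pi$, and an attempt succeeds with probability at least $e^{-3}$. All of $\lceil e^3\ln(2/\varepsilon)\rceil$ attempts fail with probability at most $\varepsilon/2$.

These attempts consult at most $N=O(D|G|\log(2/\varepsilon))$ estimates. Compute each one when it is first needed, using Proposition 2 with relative error $1/(2D)$ and failure probability $\varepsilon/(2N)$. If the resulting step probabilities are invalid, stop with an arbitrary output.

For the analysis, imagine that all estimates are drawn in advance and that each inaccurate one is replaced by the true value. The argument above applies to this corrected run. The actual run differs from it with probability at most $\varepsilon/2$. ∎

## 5 Rehearsal: computing values without a trained verifier

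One could estimate a value for each symbol and multiply along the stack. But each cut can lose a factor $\kappa$, and a stack can hold $\Omega(D)$ symbols. We will instead cut the relevant part of the stack into at most ten pieces.

To score a piece, we *rehearse* it. We write fixed filler text for the symbols above it, and recursively estimate the generator's chance of completing the piece from there. The scores are used only for importance sampling, so their bounded errors add variance but no bias. Averaging removes that variance at every level of the recursion.

Round $\kappa$ up to an integer and set $m=2\kappa$.

### 5.1 Each cut loses at most a factor $\kappa$

Let $\bar g(\alpha)$ be the maximum of $g(u,\alpha)$ over configurations with stack $\alpha$.

**Lemma 2.** *If $(u,\sigma_1\cdots\sigma_q)$ is a configuration, then so is $(uf,\sigma_i)$ for every $f\in L(\sigma_1\cdots\sigma_{i-1})$, and*
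$$\kappa^{-q}\prod_i\bar g(\sigma_i)\le g(u,\sigma_1\cdots\sigma_q)\le\prod_i\bar g(\sigma_i).$$

*Proof.* For the first claim, continue the leftmost derivation through $f$. For the second, spans are fixed, so
$$g(u,\sigma_1\sigma')=\sum_{v\in L(\sigma_1)}p(v\mid u)\,g(uv,\sigma').$$
Apply induction to $g(uv,\sigma')$, and use $\bar g(\sigma_1)/\kappa\le g(u,\sigma_1)\le\bar g(\sigma_1)$. ∎

### 5.2 Derivations split into phases that need few cuts

An *$\ell$-cell* is an interval $\{(i-1)m^\ell+1,\dots,im^\ell\}$. Let $c=(u,\alpha)$ have a nonempty stack, and let $I$ be the $\ell$-cell containing position $|u|+1$. The *$\ell$-anchor* is the symbol of $\alpha$ whose span contains $\max I$. Let $J$ be the $\ell$-cell in which the anchor ends, or $J=I$ if there is no anchor.

The *label* of $c$ is $\lambda_\ell(c)=(I,J)$. Empty stacks get the label $\bot$. Order labels by $I$ from left to right, then by $J$ from right to left, with $\bot$ last. An *$\ell$-phase* from $c$ is a sequence of steps that stops as soon as $\lambda_\ell$ changes.

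**Lemma 3.** *Let $c=(u,\alpha)$ have label $\lambda_\ell(c)=(I,J)$, and let $r$ be the largest rank in $\alpha$.*

1. *A 0-phase is one step. If the span of $\alpha$ lies in one $\ell$-cell, every $\ell$-phase from $c$ empties the stack.*
2. *For $\ell\ge1$, an $\ell$-phase from $c$ is a concatenation of $(\ell-1)$-phases. Their starting labels increase strictly and belong to a fixed set of at most $2m^2$ labels.*
3. *For $\ell\ge1$, divide the configurations met in $\ell$-phases from $c$ into groups. The endpoints form one group, and the others are grouped by $\lambda_{\ell-1}$. For each group there is a sequence $\eta$ such that every member has a stack $\sigma_1\cdots\sigma_q\eta$ with $q\le10$. Each piece $\sigma_i$ is*
   - *(a) a single symbol, or*
   - *(b) contained in one $(\ell-1)$-cell, with all ranks at most $r$, or*
   - *(c) contained in one $\ell$-cell, with all ranks at most $r-1$.*

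*Proof.* (1) When $\ell=0$, each step changes $I$ or empties the stack. If the span of $\alpha$ lies in $I$, the label remains $(I,I)$ until the stack is empty.

(2) Labels never decrease, because while $I$ is fixed the anchor can only be replaced by a symbol that ends no later.

We next check that a step preserving $\lambda_{\ell-1}$ preserves $\lambda_\ell$. It clearly preserves $I$. It affects the $\ell$-anchor only if that anchor is the top symbol $X$, in which case $X$ is also the $(\ell-1)$-anchor. The new $(\ell-1)$-anchor ends in the same $(\ell-1)$-cell as $X$, and the new $\ell$-anchor ends between these two endpoints. So $J$ is preserved.

Finally, an $(\ell-1)$-anchor either ends in $I$ or is the $\ell$-anchor. Each starting label $(I',J')$ therefore has $I'\subseteq I$ and $J'\subseteq I\cup J$. This leaves at most $2m^2$ choices.

(3) Write a stack met in the phase as $\nu\omega$. Here $\omega$ consists of the symbols of $\alpha$ not yet expanded, and $\nu$ descends from the most recently expanded symbol of $\alpha$. We make two observations about $\nu$.

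First, all ranks in $\nu$ are at most $r$, and at most one equals $r$. This is because expanding a symbol creates no symbol of higher rank and at most one of the same rank.

Second, at most one symbol of $\nu$ ends outside $I\cup J$. Any symbol expanded in the phase ends in $I$ or is the anchor, so it ends in $I\cup J$. The last symbol of its rule inherits this endpoint. Suppose the rule is $X\to aYZ$ and $Y$ ends outside $I\cup J$. Then either the step leaves $I$, or $Y$ becomes the anchor and $J$ changes. In both cases the phase stops.

Now mark at most four symbols of $\nu$: the first ending in $I$, the first ending in $J$, the one ending elsewhere, and the one of rank $r$. An unmarked symbol ends in the same $\ell$-cell as its predecessor. Each maximal unmarked run therefore follows a marked symbol and is of type (c). So $\nu$ has at most eight pieces.

At an endpoint of the phase, every symbol of $\alpha$ starting in $I$ has been expanded. This is clear if the phase left $I$ or emptied the stack. Otherwise its last step expanded the anchor, which covered all remaining positions of $I$. So $\omega$ consists exactly of the symbols of $\alpha$ starting after $\max I$, and we take $\eta=\omega$.

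For the group with label $(I',J')$, let $\eta$ consist of the symbols of $\alpha$ starting after $\max I'$. The other symbols of $\omega$ start in $I'$. The last of them is a piece of type (a), and those before it form a piece of type (b). ∎

Let $P_\ell(c,x)$ be the sum, over $\ell$-phases from $c$ to $x$, of the product of the step weights. Iterating (1) gives
$$g(c)=\sum_xP_\ell(c,x)\,g(x).\tag{2}$$

### 5.3 The algorithm

Set $\rho=m^{31}$, $k=8m^2\rho^2$ and $B=100m^4k^2$. A score for $\sigma$ is *accurate* if it lies in $[\bar g(\sigma)/m,\ m\bar g(\sigma)]$. The algorithm uses a table $T$ of scores for single symbols, which we construct in Section 5.4. A *particle* is a configuration with a nonnegative weight.

**Algorithm 1: Sampling with rehearsal.** All calls use fresh randomness.

$\mathrm{Advance}_\ell(c,\delta)$ returns a particle at the end of an $\ell$-phase from $c=(u,X\alpha')$.

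1. If $\ell=0$, query $\mathcal O(u)$. For each rule $X\to a\beta$, form the particle $((ua,\beta\alpha'),\,p(a\mid u))$. Return $\mathrm{Pick}$ of this list, taking $\eta=\alpha'$ and the symbols of $\beta$ as pieces.
2. Otherwise start with the population $\{(c,1)\}$. Call a particle at $x$ *unfinished* if $\lambda_\ell(x)=\lambda_\ell(c)$.
3. While there are unfinished particles, perform a *round*. Remove the list $\mathcal P$ of unfinished particles with the smallest label $\lambda_{\ell-1}$. Then repeat $k$ times: draw $(y,w)\gets\mathrm{Pick}(\mathcal P)$ and $(x,W)\gets\mathrm{Advance}_{\ell-1}(y,\delta/B)$, and insert $(x,wW/k)$.
4. Return $\mathrm{Pick}$ of the final population.

$\mathrm{Pick}(\mathcal P)$ is a subroutine of $\mathrm{Advance}_\ell(c,\delta)$. It takes particles $(x_i,w_i)$ from one group.

1. If $\mathcal P$ has one member, return it.
2. Score the pieces of each $x_i=(u_i,\sigma_1\cdots\sigma_q\eta)$. For a piece of type (a), use $T$. For any other piece $\sigma_j$, use $\mathrm{Estimate}_{\ell'}((u_if,\sigma_j),\,1/2,\,\delta/B)$. Here $f$ is a fixed string in $L(\sigma_1\cdots\sigma_{j-1})$, and $\ell'$ is $\ell-1$ for type (b) and $\ell$ for type (c).
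3. Let $h_i$ be the product of these scores, and let $H=\sum_iw_ih_i$. Return $(x_i,H/h_i)$ with probability $w_ih_i/H$. If $H=0$, return $(x_1,0)$.

$\mathrm{Estimate}_\ell(c,\theta,\delta)$ applies when the stack of $c$ lies in one $\ell$-cell.

1. Let $N=\lceil16\rho/\theta^2\rceil$. Average the weights returned by $N$ calls to $\mathrm{Advance}_\ell(c,1/(8N))$.
2. Return the median of $N'$ such averages, where $N'$ is the least odd integer that is at least $8\ln(1/\delta)$.

Every recursive call lowers the level $\ell$ or the largest rank $r$, and raises neither. So the recursion terminates.

### 5.4 Errors do not compound across levels

Call a nonnegative function on configurations *admissible* if it vanishes wherever $g$ does.

**Lemma 4.** *Let $c$ have a nonempty stack with largest rank $r$. Suppose $T$ is accurate for all symbols whose span is shorter than the span of that stack.*

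1. *With probability at least $1-\delta$, the output of $\mathrm{Advance}_\ell(c,\delta)$ equals a coupled "ideal" output $(x,W)$. For every admissible $\psi$, the ideal output satisfies*
$$\mathbb E[W\psi(x)]=\sum_yP_\ell(c,y)\psi(y),\qquad \mathbb E[(Wg(x))^2]\le2\rho\, g(c)^2.\tag{3}$$
2. *If the stack lies in one $\ell$-cell, $\mathrm{Estimate}_\ell(c,\theta,\delta)$ is within $\theta g(c)$ of $g(c)$ with probability at least $1-\delta$.*
3. *$\mathrm{Advance}_\ell(c,\delta)$ generates at most $m^{O(\ell+r)}\ln(e/\delta)$ calls to $\mathrm{Advance}$ in total.*

*Proof.* We use induction on $\ell+r$. Only particles that have taken at least one step from $c$ are scored, so every table entry used is accurate. The hypothesis on $T$ also holds for every recursive call.

*The coupling.* In the ideal run, the calls to $\mathrm{Advance}_{\ell-1}$ in step 3 return their ideal outputs, and any inaccurate score for a piece $\sigma$ is replaced by $\bar g(\sigma)$. By stability, an estimate with relative error $1/2$ is an accurate score.

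By Lemma 3 there are at most $2m^2$ rounds. They make at most $2m^2k$ calls to $\mathrm{Advance}_{\ell-1}$. There are at most $2m^2k+1$ calls to $\mathrm{Pick}$, each scoring at most $20m^2k$ pieces. So at most $B$ calls to $\mathrm{Advance}$ or $\mathrm{Estimate}$ are made directly. By induction, each causes the first disagreement with probability at most $\delta/B$. The two runs therefore agree with probability at least $1-\delta$. We now analyze the ideal run.

*One call to Pick.* Condition on the scores. Lemma 2, applied to at most ten pieces together with $\eta$, gives
$$g(x_i)\le m^{10}\,\bar g(\eta)h_i,\qquad \bar g(\eta)h_i\le m^{21}g(x_i).\tag{4}$$
The unknown factor $\bar g(\eta)$ is the same for all $i$. By (4), $h_i=0$ implies $g(x_i)=0$. Hence, for admissible $\psi$, the returned particle $(y,w)$ satisfies
$$\mathbb E[w\psi(y)]=\sum_iw_i\psi(x_i).\tag{5}$$
Using both inequalities in (4), we also get
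$$\mathbb E[(wg(y))^2]=H\sum_{i:h_i>0}\frac{w_ig(x_i)^2}{h_i}\le m^{10}\bar g(\eta)H\sum_iw_ig(x_i)\le\rho\Big(\sum_iw_ig(x_i)\Big)^2.\tag{6}$$
Both conclusions are immediate for a one-member list. Together with (1), they prove (3) when $\ell=0$.

*Unbiasedness.* Let $\ell\ge1$. Given an admissible $\psi$, put $\Psi(y)=\sum_xP_\ell(y,x)\psi(x)$ for unfinished $y$, and $\Psi(y)=\psi(y)$ otherwise. By (2), $\Psi$ is admissible. By Lemma 3(2), every unfinished $y$ satisfies
$$\Psi(y)=\sum_xP_{\ell-1}(y,x)\Psi(x).$$
By (5) and the induction hypothesis, each round therefore preserves the population total $\sum w\Psi(y)$ in conditional expectation. This total starts at $\Psi(c)$. At the end no particle is unfinished, and one more use of (5) gives the first part of (3).

*Second moment.* Let $M=\sum wg(y)$ be the population total before a round, and $M'$ the total after it. Taking $\psi=g$ above shows that $M'$ has conditional mean $M$. The round inserts $k$ conditionally independent terms $wWg(x)/k$. By induction and (6), each has second moment at most $2\rho^2M^2/k^2$. Hence
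$$\mathbb E[M'^2\mid\text{past}]\le(1+2\rho^2/k)M^2.$$
After at most $2m^2$ rounds, the second moment of the total is at most
$$\exp(4m^2\rho^2/k)\,g(c)^2=e^{1/2}g(c)^2\le2g(c)^2 .$$
By (6), the final call to $\mathrm{Pick}$ multiplies this by at most $\rho$. This proves part 1.

*Estimation.* By Lemma 3(1), every phase now ends with an empty stack, which has value 1. So (2) and (3) show that the ideal weight has mean $g(c)$ and second moment at most $2\rho g(c)^2$. If $g(c)=0$, the weight is zero almost surely. Otherwise, by Chebyshev's inequality, an ideal average has relative error above $\theta$ with probability at most $1/8$.

The actual average differs from the ideal one with probability at most $1/8$. So each average fails with probability at most $1/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-N'/8}\le\delta$.

*Cost.* Suppose that $a\ln(e/\delta)$ bounds the number of calls for all smaller values of $\ell+r$ and all $\delta$. Each of the at most $B$ direct calls then generates at most
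$$a\cdot 8\ln(eB/\delta)\cdot64\rho\ln(512e\rho)$$
calls. Since $\ln(eB/\delta)\le\ln(eB)\ln(e/\delta)$, the total is at most $m^{O(1)}a\ln(e/\delta)$. Part 3 follows. ∎

*Proof of Proposition 2.* Let $\ell^*=\lceil\log_mD\rceil$, so that one $\ell^*$-cell contains all positions. For each symbol $X$, use the grammar to find a string in $L(X)$, which serves as filler, and a prefix $u_X$ such that $(u_X,X)$ is a configuration. This takes polynomial time.

Process the symbols in order of increasing span length, setting
$$T(X)=\mathrm{Estimate}_{\ell^*}\big((u_X,X),\ 1/2,\ \delta/(2|G|)\big).$$
Lemma 4 applies at each stage as long as the earlier entries are accurate. There are at most $|G|$ symbols, so the whole table is accurate with probability at least $1-\delta/2$. Finally, return $\mathrm{Estimate}_{\ell^*}(c,\varepsilon,\delta/2)$, or 1 if the stack of $c$ is empty.

Each call to $\mathrm{Advance}$ makes at most one oracle query itself, and the bookkeeping per call is polynomial. Since $m^{\ell^*}\le mD$ and $s\ge1$,
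$$m^{O(\ell^*+s)}\le D^{O(1)}(2\kappa)^{O(s)}.$$
This gives the stated cost. ∎

**Remark 1 (Trained verifiers need only score single obligations).** If an accurate table $T$ is supplied, the sampler's query bound depends on $G$ only through $s$ and the number of rules per symbol. The grammar may then be exponentially large. For example, take one symbol for each completable prefix. Then $s=1$, stability is automatic, and $T$ is an ordinary approximate value function. This recovers the polynomial query guarantee of Sinclair and Jerrum (1989), with a larger polynomial.

**Remark 2 (Sample access).** Suppose a call returns only a sampled token, and all nonzero next-token probabilities are at least a known $\gamma$. In $\mathrm{Advance}_0$, replace $p(\cdot\mid u)$ by the empirical frequencies of $\lceil1/\gamma\rceil$ samples. The weights remain unbiased. The total $\sum_iw_ig(x_i)$ is an average of independent variables in $[0,g(c)/\gamma]$ with mean $g(c)$, so its second moment is at most $2g(c)^2$. Thus (3) still holds, and so does Theorem 2(1), with an extra factor $O(1/\gamma)$ in the cost.

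To sample, use cached estimates $\hat V$ of relative error $\varepsilon/(10D)$. Run tokenwise rejection sampling, accepting a token $a$ after $u$ with probability $\gamma\hat V(ua)/(2\hat V(u))$. When the estimates are correct, each draw is accepted with probability at least $\gamma/4$, and each position contributes total variation error at most $\varepsilon/(5D)$. So Theorem 2(2) also holds, at a cost polynomial in $1/\gamma$ and $1/\varepsilon$.

## 6 Related work

**Sampling with approximate values.** Rohatgi et al. (2025) adapt the walk of Sinclair and Jerrum (1989) to language generation. Golowich et al. (2026a) and Zhu and Lu (2026) analyze sequential Monte Carlo. Golowich et al. (2026b) prove a near-quadratic lower bound for constant-factor value estimates. These works give the algorithm an approximate value for each prefix, whereas Theorem 2 constructs one. Several of them allow average-case errors, which we do not.

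**Grammar-aligned decoding.** Park et al. (2024), Loula et al. (2025) and Parys et al. (2025) correct the bias of token masking, exactly or asymptotically. They do not give polynomial cost bounds when $p(A)$ is exponentially small. Pachet and Roy (2026) prove hardness results for general autoregressive models. Scribner et al. (2026) and Sun and Meel (2026) guide generation with tractable surrogate models. The latter list context-free constraints, and removal of the surrogate, as open directions.

**Sampling from context-free languages.** Gore et al. (1997) give a quasi-polynomial almost-uniform sampler, and Meel and de Colnet (2026) give a polynomial one. Both handle ambiguous grammars by combining separately sampled substrings. Stability does not justify that operation, since a substring that is likely in one context can be impossible in another.

**Sources of the techniques.** Composing samplers through unbiased weights is the principle of nested sequential Monte Carlo (Naesseth et al., 2015). Resampling within ordered groups appears in Chen (1992). Indexing by pairs of intervals is in the spirit of Valiant's (1975) parser. Esparza et al. (2014) survey Strahler numbers of derivations. To our knowledge, the stability condition, the rehearsal recursion over scale and rank, and the matching lower bound are new.

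## 7 Conclusion

For stable generators and unambiguous grammars, calibrated acceptance probabilities can be computed from the grammar and the generator alone. Up to polynomial factors, the worst-case cost is $(2\kappa)^{\Theta(s)}$. The exponent is set by the branching of the parse trees, however deep the stack or unlikely the constraint.

These results classify the query complexity but do not give a practical decoder, since our exponents have large constants. Stability is also a worst-case condition over all grammatical prefixes, with the length of each obligation fixed. We have not measured it for trained models. Two natural next steps are to determine the sharp exponent and to find an average-case version of stability that tolerates failures on out-of-distribution prefixes.

## References

- E. Botta, Y. Li, A. Mehta, J. T. Ash, C. Zhang, A. Risteski (2025). On the query complexity of verifier-assisted language generation. *ICML*.
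- P. C. Chen (1992). Heuristic sampling: a method for predicting the performance of tree searching programs. *SIAM J. Computing*.
- J. Esparza, M. Luttenberger, M. Schlund (2014). A brief history of Strahler numbers. *LATA*.
- N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, A. Krishnamurthy (2026a). Reject, resample, repeat: understanding parallel reasoning in language model inference. arXiv:2603.07887.
- N. Golowich, A. Moitra, D. Rohatgi (2026b). The power of test-time training for approximate sampling. arXiv:2606.11437.
- V. Gore, M. Jerrum, S. Kannan, Z. Sweedyk, S. Mahaney (1997). A quasi-polynomial-time algorithm for sampling words from a context-free language. *Information and Computation*.
- M. Jerrum, L. Valiant, V. Vazirani (1986). Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*.
- J. Loula et al. (2025). Syntactic and semantic control of large language models via sequential Monte Carlo. *ICLR*.
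- K. S. Meel, A. de Colnet (2026). #CFG and #DNNF admit FPRAS. *SODA*.
- C. Naesseth, F. Lindsten, T. Schön (2015). Nested sequential Monte Carlo methods. *ICML*.
- F. Pachet, P. Roy (2026). Hidden biases in conditioning autoregressive models. arXiv:2604.07855.
- K. Park, J. Wang, T. Berg-Kirkpatrick, N. Polikarpova, L. D'Antoni (2024). Grammar-aligned decoding. *NeurIPS*.
- P. Parys, S. Vaidya, T. Berg-Kirkpatrick, L. D'Antoni (2025). Constrained adaptive rejection sampling. Preprint.
- D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, D. J. Foster (2025). Taming imperfect process verifiers: a sampling perspective on backtracking. arXiv:2510.03149.
- A. Salomaa, M. Soittola (1978). *Automata-Theoretic Aspects of Formal Power Series*. Springer.
- M. Scribner, A. Vergari, V. Belle (2026). Tractable hierarchical control of autoregressive language models. arXiv:2607.20483.
- A. Sinclair, M. Jerrum (1989). Approximate counting, uniform generation and rapidly mixing Markov chains. *Information and Computation*.
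- J. Sun, K. Meel (2026). Provably tractable NFA-constrained language generation via HMMs. arXiv:2609.40185.
- L. Valiant (1975). General context-free recognition in less than cubic time. *J. Computer and System Sciences*.
- Y. Zhu, Y. Lu (2026). On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381.
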